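# On the Number of Passes Needed to Learn Lexicographic Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The take-the-best heuristic orders the cues of a lexicographic strategy after one pass through the data, but it may fail to find an error-free order when one exists. The greedy algorithm of Schmitt and Martignon never fails in this way, but it makes one pass for each of the $n$ cues. We determine how far this cost can be reduced. We prove that every algorithm that makes $p$ passes and has a finite performance ratio needs $2^{n/p}/\mathrm{poly}(n)$ bits of memory. The bound holds for randomized algorithms with unlimited running time and uses no complexity assumption. With polynomial memory, therefore, $\Omega(n/\log n)$ passes are necessary.

We also give a randomized algorithm with performance ratio $4n$ that saves a logarithmic factor in the number of passes. For inputs of length $m$ and memory $m^\delta$, where $0<\delta<1$ is fixed and $m$ lies between a sufficiently large polynomial in $n$ and $2^n$, we obtain that $\Theta(n/\log m)$ passes are necessary and sufficient for finding an error-free order. The same holds when the comparisons arrive in random order, and when the input is a complete ranking of the objects. Finally, if every cue profile has at most $w$ zeros, for a fixed $w\ge2$, the memory needed with $n^{o(1)}$ passes is $n^{w+1\pm o(1)}$.

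**Keywords:** bounded rationality, lexicographic strategy, greedy method, streaming algorithm, communication complexity, lower bound

# 1 Introduction

A decision rule can be cheap to apply and still be expensive to acquire. Lexicographic strategies are a case in point. They compare two objects by inspecting binary cues in a fixed order and following the first cue on which the objects differ. Applying such a strategy takes little time and almost no memory. The order of the cues, however, has to be extracted from past comparisons, and a boundedly rational learner can neither memorize all of these nor review them arbitrarily often.

## 1.1 Two Ways of Ordering Cues

The take-the-best heuristic (TTB) of Gigerenzer and Goldstein (1996) sorts the cues by validity, that is, by the proportion of correct inferences among the comparisons a cue decides. Two counters per cue and one pass through the data suffice for this.

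Schmitt and Martignon (2006) showed that TTB can make errors on data that some cue order explains perfectly. They proposed the algorithm Greedy Cue Permutation, which repeatedly selects a cue with the fewest errors on the undecided comparisons. With $n$ cues its performance ratio is at most $n$: it makes at most $n$ times the minimum number of errors. In particular, it finds an error-free order whenever there is one. It also needs only a few counters per cue, but it recomputes them after each selection and so reads the data $n$ times.

Among the open questions of that article is the performance ratio of other fast and frugal heuristics. One may hope for a heuristic that looks at the data only a few times, collects more refined statistics than validities, and retains a guarantee like that of the greedy algorithm.

## 1.2 Passes and Memory

We show that no such heuristic exists. Our first main result is that a finite performance ratio with $p$ passes requires $2^{n/p}/\mathrm{poly}(n)$ bits of memory. Hence every heuristic with polynomial memory and $o(n/\log n)$ passes shares the defect of TTB, whatever it computes.

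A bound exponential in $n/p$ persists in two settings that appear much more favorable. In the first, the learner reads a table of the objects that is already sorted by the criterion. In the second, the comparisons arrive in random order. We also treat profiles with at most $w$ zeros, for fixed $w\ge2$. Here one pass suffices with $O(n^{w+1}\log n)$ bits, while any fixed reduction of the exponent forces polynomially many passes.

Our second main result is that the greedy algorithm can nevertheless be accelerated. For lists of $m$ comparisons and memory $m^\delta$, with $\delta$ fixed and $n^{c(\delta)}\le m\le2^n$, a randomized polynomial-time algorithm achieves performance ratio $4n$ in $O(n/\log m)$ passes. This matches the lower bound up to a constant factor.

The lower bounds concern error-free orders and, consequently, multiplicative guarantees. They do not preclude a small additive error, for which a random sample of the data is enough.

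## 1.3 Related Work

The hardness results of Schmitt and Martignon (2006) concern running time, assume $\mathrm P\ne\mathrm{NP}$, and use data on which errors are unavoidable. Our instances all have error-free solutions that can be found in polynomial time. Rules for learning cue orders with little memory were studied in simulations by Todd and Dieckmann (2005). Daniely and Feldman (2019) proved that decision lists, which are close relatives of lexicographic strategies, cannot be learned efficiently from one round of statistical queries. We know of no published lower bound of nearly $n$ passes for ordering cues.

Finding an error-free cue order can be written as a linear program in $n$ variables. The streaming algorithm of Assadi, Karpov, and Zhang (2019), which builds on Clarkson (1995), solves such programs with memory $m^\delta\,\mathrm{poly}(n,\log m)$ in $O(n/\delta)$ passes. This is no better than the greedy algorithm. Their lower bound concerns two variables and large coefficients, so it does not apply to binary cues.

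For profiles with a single zero, the problem is topological sorting, which Chakrabarti et al. (2020) studied in the streaming model. Polynomial lower bounds on the number of passes are known for other greedy processes, namely lexicographically first independent sets (Assadi, Chen, and Khanna, 2019) and cores of graphs (Assadi et al., 2024). These apply to subquadratic memory.

We use several established ideas. The lower bounds rest on pointer chasing (Nisan and Wigderson, 1993), whose version for many players was applied to streams by Guha and McGregor (2007). Representing a bit by two monotone signals goes back at least to Goldschlager (1977). We treat random order by partitioning the input at random, following Chakrabarti et al. (2008), and combine this with the coset coding of Ozarow and Wyner (1984). The algorithm combines sampling in the spirit of Clarkson (1995) with a branching argument that Fomin and Villanger (2012) used to count connected sets with few neighbors.

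## 1.4 Outline

Section 2 contains the definitions. Section 3 proves the basic lower bound. Section 4 deals with sorted tables, random order, and sparse profiles. Section 5 presents the algorithm and derives the tight bound. Open questions and conclusions follow in Sections 6 and 7.

We assume elementary information theory. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

# 2 Lexicographic Strategies and Streams

We first fix the problem and the model of computation. We then express the errors of a strategy through a quantity that is monotone in the set of cues already used.

## 2.1 Definitions

An instance is a list $L$ of at most $m\le4^n$ distinct pairs $\langle a,b\rangle$ of *profiles* $a,b\in\{0,1\}^n$. A pair asserts that $a$ is not greater than $b$. Cue $i$ is *right* on the pair if $a_i<b_i$, and *wrong* if $a_i>b_i$.

A permutation $\pi$ of the cues *errs* on the pair if $a\ne b$ and the first of the cues $\pi(1),\dots,\pi(n)$ on which $a$ and $b$ differ is wrong. The number of such pairs is $\mathrm{INCORRECT}(\pi,L)$, and its minimum over all permutations is $\mathrm{opt}(L)$. A permutation without errors is *perfect*.

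A *$p$-pass algorithm with memory $s$* reads the list $p\ge1$ times, always in the same order, and keeps at most $s$ bits from one item to the next. Its output is computed from its final state. In the lower bounds it may use unlimited time, and it is not charged for storing its random bits or its position in the input.

The algorithm has *performance ratio* $r$ if on every list, with probability at least $2/3$, its output satisfies
$$\mathrm{INCORRECT}(\pi,L)\le r\cdot\mathrm{opt}(L).$$
It is *consistent* if it returns a perfect permutation with probability at least $2/3$ whenever one exists. Any finite performance ratio, however it depends on $n$ and $m$, implies consistency. It therefore suffices to prove the lower bounds for consistent algorithms.

## 2.2 Blocked Cues

Let $X$ be a set of cues and $j\notin X$. A pair *blocks $j$ at $X$* if $j$ is wrong on it and no cue of $X$ is right on it. Let $\mathrm{BLOCK}(j,X)$ be the number of such pairs in $L$. As $X$ grows, the set of blocking pairs can only shrink.

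**Proposition 1.** *For a permutation $\pi$, put $c_t=\mathrm{BLOCK}(\pi(t),\{\pi(1),\dots,\pi(t-1)\})$. Then*
$$\max_t c_t\le\mathrm{INCORRECT}(\pi,L)\le\sum_t c_t.$$
*Moreover, for every $X\subsetneq[n]$ there is a cue $j\notin X$ with $\mathrm{BLOCK}(j,X)\le\mathrm{opt}(L)$.*

*Proof.* The permutation errs on a pair exactly when some wrong cue is preceded by no right cue, that is, when the pair is counted by some $c_t$. This gives both inequalities. For the last assertion, let $j$ be the first cue outside $X$ in an optimal permutation. Its predecessors lie in $X$, so the assertion follows from monotonicity and the first inequality. □

# 3 A Lower Bound on Passes and Memory

We show that a list of pairs can carry out a computation whose result is visible in every perfect permutation. We then choose a computation that requires many passes.

## 3.1 Computing With Pairs

For a set $P$ of cues, let $\mathbf 1_P$ be the profile that has 0 exactly in the positions of $P$. For disjoint sets $P$ and $Q$, the *rule* $P\to Q$ is the pair $\langle\mathbf 1_P,\mathbf 1_Q\rangle$. Its right cues form $P$ and its wrong cues form $Q$. Thus a permutation avoids an error on it exactly when every cue of $Q$ is preceded by some cue of $P$.

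A *rule system* has two special cues $u_0,u_1$ and a linearly ordered set of ordinary cues. Put $U=\{u_0,u_1\}$. There are three kinds of rules, in which $P$ and $Q$ are nonempty sets of ordinary cues:

1. initial rules $U\to Q$;
2. inner rules $P\to Q$, where all of $P$ is lower than all of $Q$ in the linear order;
3. final rules $P\to\{u_e\}$, where $e\in\{0,1\}$.

Going upward through the order, we call an ordinary cue *marked* if it is on the right side of an initial rule, or on the right side of an inner rule whose left side is entirely marked. The system has *value* $e$ if some final rule for $u_e$ has an entirely marked left side and no final rule for $u_{1-e}$ has one.

**Lemma 2.** *A rule system with value $e$ has a perfect permutation, and $u_{1-e}$ precedes $u_e$ in every perfect permutation. Its pairs form an irreflexive subset of a total order.*

*Proof.* List the unmarked ordinary cues in ascending order, then $u_{1-e}$, then the marked cues in ascending order, and finally $u_e$. We check that each cue $j$ on the right side of a rule is preceded by a cue from the left side.

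If $j$ is an unmarked ordinary cue or $j=u_{1-e}$, the left side contains an unmarked ordinary cue, which is listed earlier. If $j$ is marked, the left side either contains $u_{1-e}$ or consists of lower ordinary cues, all of which are listed earlier. The cue $u_e$ comes last. Hence the permutation is perfect.

Now take any perfect permutation. By induction on the linear order, every marked cue is preceded by a cue of $U$. Since $u_e$ is preceded by a marked cue, it is preceded by $u_{1-e}$.

For the last assertion, put $\mathbf 1_U$ at the bottom and the profiles $\mathbf 1_{\{u_0\}},\mathbf 1_{\{u_1\}}$ at the top. Sort the other profiles by their highest zero. Every rule leads strictly upward in this order. □

## 3.2 Pointer Chasing

Let $q\ge2$ and $N\ge2$. Choose functions
$$f_1:\{x_0\}\to[N],\qquad f_2,\dots,f_{q-1}:[N]\to[N],\qquad f_q:[N]\to\{0,1\}$$
independently and uniformly, and put $x_t=f_t(x_{t-1})$. Each function is known to one player, its *owner*, and consecutive functions have different owners.

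The players write messages of fixed lengths on a common board, in a fixed order. We call the protocol *delayed* if it can be divided into consecutive stages $1,\dots,q-1$ such that, within stage $t$, the owner of $f_{t+1}$ never writes after the owner of $f_t$ has written.

The following is a form of the round elimination argument of Nisan and Wigderson (1993). Sharper bounds for two players are given by Mao et al. (2024). We include a proof because we need two different arrangements of players.

**Lemma 3.** *If each player writes at most $C$ bits in a delayed protocol, then a guess computed from the board equals $x_q$ with probability at most*
$$\frac12+q\sqrt{\frac{C+q\log N}{N}}.$$

*Proof.* By fixing the random bits we may assume that the protocol is deterministic. At the end of stage $t$, let the owner of $f_t$ additionally write $x_t$. Let $R_t$ be the board at that moment, with $R_0$ empty.

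We use the rectangle property of protocols. Given any initial part of the board, the inputs of the players are independent, and a message changes only the conditional distribution of its author's input.

Let $\varepsilon_t$ be the expected total variation distance between the distribution of $x_{t+1}$ given $R_t$ and the uniform distribution. Then $\varepsilon_0=0$. Fix $1\le t\le q-1$, and let $T$ be the board just before the owner of $f_t$ first writes in stage $t$, counting the added message. The rectangle property has two consequences:

- $x_t$ has the same distribution given $T$ as given $R_{t-1}$;
- $f_{t+1}$ has the same distribution given $R_t$ as given $T$.

Let $d_T(x)\in[0,1]$ be the distance of $f_{t+1}(x)$ from uniform, given $T$. Then
$$\varepsilon_t=\mathbb E\,d_T(x_t)\le\varepsilon_{t-1}+\frac1N\sum_{x\in[N]}\mathbb E\,d_T(x).$$
The values of $f_{t+1}$ are independent, so $\sum_x I(f_{t+1}(x);T)\le I(f_{t+1};T)$. By the inequalities of Pinsker and Jensen, the last term of the display is at most $\sqrt{I(f_{t+1};T)/N}$.

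Expand $I(f_{t+1};T)$ over the messages by the chain rule. Only messages of the owner of $f_{t+1}$ contribute, whence $I(f_{t+1};T)\le C+q\log N$. Summing over $t$ bounds $\varepsilon_{q-1}$, and a guess succeeds with probability at most $1/2+\varepsilon_{q-1}$. □

In all applications we shall have $q\le3p$, $C=ps$, and a success probability of at least $3/5$. The lemma then gives
$$s\ge\frac{N}{900p^3}-3\log N.\tag{1}$$

## 3.3 The Bound

For brevity, put
$$\sigma(n,g)=\frac{2^g}{900n^4}-3n.$$

**Theorem 4.** *Let $g\ge2$ be an integer with $pg+2\le n$. Every consistent $p$-pass algorithm for $n$ cues needs memory at least $\sigma(n,g)$, even if it only has to handle lists of at most $n2^g$ pairs. In particular, on unrestricted lists every $p$-pass algorithm with a finite performance ratio needs memory*
$$s\ge\frac{2^{n/p}}{7200n^4}-3n.$$

*Proof.* Let $N=\binom{g}{\lfloor g/2\rfloor}$ and $q=p+1$. Take $p$ consecutive groups of $g$ ordinary cues. Enumerate the subsets of size $\lfloor g/2\rfloor$ of group $t$ as $A_t(x)$, $x\in[N]$. Surplus cues occur in no rule. Given $f_1,\dots,f_q$, form the rules
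$$
\begin{aligned}
U&\to A_1(f_1(x_0)),\\
A_{t-1}(x)&\to A_t(f_t(x)) &&(2\le t\le p,\ x\in[N]),\\
A_p(x)&\to\{u_{f_{p+1}(x)}\} &&(x\in[N]).
\end{aligned}
$$
These are $pN+1\le n2^{g-1}$ pairs. Figure 1 gives an example.

| Rule | Pair |
|---|---|
| $U\to\{1\}$ | ⟨111100, 011111⟩ |
| $\{1\}\to\{4\}$ | ⟨011111, 111011⟩ |
| $\{2\}\to\{3\}$ | ⟨101111, 110111⟩ |
| $\{3\}\to\{u_0\}$ | ⟨110111, 111101⟩ |
| $\{4\}\to\{u_1\}$ | ⟨111011, 111110⟩ |

Figure 1: An instance with $p=g=2$ and cues $1,2,3,4,u_0,u_1$. Cues 1 and 4 are marked, the value is 1, and $2,3,u_0,1,4,u_1$ is a perfect permutation.

No set $A_t(x)$ is contained in another. By induction, the marked cues of group $t$ are therefore exactly those of $A_t(x_t)$, and the system has value $x_q$.

Give each function to a separate player. Arrange the list with the rules of $f_q$ first, those of $f_{q-1}$ next, and so on. The players simulate the algorithm, each writing its state on the board after feeding it their own rules. Taking pass $t$ as stage $t$, we obtain a delayed protocol with $C=ps$. By Lemma 2, the order of $u_0$ and $u_1$ in the output determines $x_q$ with probability at least $2/3$.

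The first assertion follows from (1), since $N\ge2^g/(g+1)\ge2^g/n$ and $p\le n$. For the second, take $g=\lfloor(n-2)/p\rfloor\ge n/p-3$. If this number is less than 2, the asserted bound is negative. □

For $p=1$ the exponent is exact. One pass computes all numbers $\mathrm{BLOCK}(j,X)$ in $O(n^22^n)$ bits, and by Proposition 1 these yield a permutation with performance ratio $n$.

Allowing the learner to invert cues does not help. If the $n$ pairs $\langle\mathbf 1_{\{j\}},\mathbf 1_\emptyset\rangle$ are added to the list, every strategy that inverts a cue makes an error, while the perfect permutations remain the same.

# 4 Lower Bounds for Restricted Inputs

The preceding instances specify only some of the comparisons, present them in an unfavorable order, and use profiles with many zeros. We remove each of these features in turn.

## 4.1 Sorted Tables

In many tasks, such as ranking cities by population, the order of all objects is known. A *sorted table* is a sequence of distinct profiles, read one row at a time. It stands for all pairs $\langle a,b\rangle$ in which $a$ is an earlier row than $b$. A perfect permutation is then an order of the columns under which the table is sorted lexicographically.

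**Theorem 5.** *Let $g\ge2$ be an integer with $(p+1)g+\log n+2\le n$. Every consistent $p$-pass algorithm for sorted tables with $n$ cues and at most $n2^g$ rows needs memory at least $\sigma(n,g)$.*

*Proof.* Take the list from the proof of Theorem 4 on $pg+2$ cues, and number its pairs from 0. Add $\lceil\log(pN+1)\rceil\le g+\log n$ new cues. Replace pair number $i$, say $\langle a,b\rangle$, by the two rows $(\mathrm{bin}(i),a)$ and $(\mathrm{bin}(i),b)$, where $\mathrm{bin}(i)$ is the binary representation of $i$ on the new cues. Pad with constant cues to reach $n$.

The new cues, most significant first, followed by a perfect permutation of the list, sort this table. Conversely, the two rows of a pair agree on the new cues. A permutation that sorts the table therefore induces a perfect permutation of the list.

The numbering does not depend on the functions, so each player can produce their own rows. The simulation in Theorem 4 applies unchanged. □

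## 4.2 Random Order

An algorithm is *consistent in random order* if, for every set of pairs that has a perfect permutation, it finds one with probability at least $2/3$ when the pairs are arranged uniformly at random. The same arrangement is used in all passes.

We can no longer decide which player receives a given rule. We therefore spread each function value over many rules, in such a way that a random half of them suffices to control the value.

**Theorem 6.** *Let $g\ge2$ be an integer with $34g(2p+1)+2\le n$. Every $p$-pass algorithm that is consistent in random order for $n$ cues and at most $n2^g$ pairs needs memory at least $\sigma(n,g)$.*

*Proof.* Let $q=2p+1$ and $N=2^g$. We may assume $2^g\ge15q$, since otherwise $\sigma(n,g)<0$. Identify $[N]$ with $\mathbb F_2^g$, and extend the one-bit values of $f_q$ to $g$ bits by appending zeros.

**Claim 1.** *There is a $g\times8g$ matrix $H$ over $\mathbb F_2$ such that, if each column is kept independently with probability $1/2$, the kept columns have rank $g$ with probability at least $1-4^{-g}$.*

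Choose $H$ uniformly at random. A fixed nonzero vector is orthogonal to all kept columns with probability $(3/4)^{8g}\le8^{-g}$. A union bound over these vectors, followed by averaging over $H$, proves the claim.

Fix such a matrix and split it into square blocks $H_1,\dots,H_8$. For every $t$ and every argument $x$ of $f_t$, choose independently a uniformly random solution $y(t,x)\in\mathbb F_2^{8g}$ of
$$H\,y(t,x)=f_t(x).\tag{2}$$

A *register* $R$ consists of $2g$ cues, one for each of $g$ bit positions and each bit value. For $v\in\mathbb F_2^g$, let $R(v)$ be the set of $g$ cues that spells $v$. For $t=1,\dots,q$ we introduce, in ascending order, the 17 registers
$$Y_{t,1},\dots,Y_{t,8},\quad Z_{t,1},\dots,Z_{t,8},\quad A_t.$$
The first eight together hold $8g$ bits. Put $A_0(x_0)=U$. The rules are as follows.

1. For all $t$, $x$, and $i\in[8g]$, a rule leads from $A_{t-1}(x)$ to the single cue of $Y_{t,1},\dots,Y_{t,8}$ for position $i$ and value $y(t,x)_i$.
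2. For all $t$, $c\in[8]$, and $v\in\mathbb F_2^g$, there is the rule $Y_{t,c}(v)\to Z_{t,c}(H_cv)$.
3. For all $t$, $i\in[g]$, and $e\in\mathbb F_2^8$, take from each $Z_{t,c}$ the cue for position $i$ and value $e_c$. A rule leads from these eight cues to the cue of $A_t$ for position $i$ and value $e_1+\dots+e_8$.
4. For $e\in\{0,1\}$, a rule leads from the cue of $A_q$ for position 1 and value $e$ to $u_e$.

There are $34gq+2$ cues. Since $g\ge4$, the number of rules is
$$q\,(8g2^g+8\cdot2^g+256g)+2\le n2^g.$$
By induction and (2), the marked cues of $Y_{t,1},\dots,Y_{t,8}$ spell $y(t,x_{t-1})$, and those of $A_t$ spell $x_t$. Thus the system has value $x_q$.

The indices of the rules, as enumerated above, do not depend on the functions. Assign to each index an independent uniform time in $[0,1]$, and arrange the rules by time. In this experiment the output of the algorithm determines $x_q$ with probability at least $2/3$.

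We simulate the experiment with two players, using public randomness for the times. Alice owns the functions of even index and feeds the algorithm the rules with times below $1/2$. Bob owns the other functions and feeds it the other rules.

Only rules of the first kind depend on the functions. Let $J(t,x)\subseteq[8g]$ be the set of positions whose rules fall to the owner of $f_t$. Let $E$ be the event that, for all $t$ and $x$, the columns of $H$ in $J(t,x)$ have rank $g$. This event depends only on the times. By Claim 1, it fails with probability at most $q2^g4^{-g}\le1/15$.

If $E$ holds, the bits of $y(t,x)$ outside $J(t,x)$ are drawn uniformly with public randomness. The owner of $f_t$ completes them to a solution of (2), chosen uniformly. Every assignment outside $J(t,x)$ has the same number of completions. Hence, for any functions and any times in $E$, the strings $y(t,x)$ have exactly their distribution in the experiment. Moreover, both players know all the rules they have to supply. If $E$ fails, they guess arbitrarily.

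The players write the state of the algorithm alternately, $2p$ times in all, and obtain $x_q$ with probability at least $2/3-1/15=3/5$. Message $t$ is written by the owner of $f_{t+1}$. With one message per stage the protocol is delayed, and (1) gives the result. □

## 4.3 Sparse Profiles

Schmitt and Martignon (2006) showed that minimizing errors stays NP-hard when profiles have very few zeros. For memory, the number of zeros determines the exponent.

**Theorem 7.** *Fix $w\ge2$, and consider lists in which each profile has at most $w$ zeros.*

1. *Performance ratio $n$ can be achieved in one pass with $O(n^{w+1}\log n)$ bits.*
2. *There is a constant $c_w>0$ such that every consistent $p$-pass algorithm needs memory*
$$s\ge\frac{c_w\,n^{w+1}}{p^{w+4}\log^{w+1}n}-3(w+1)\log n,$$
*even if the list is an irreflexive subset of a total order.*

*Proof.* Each pair has at most $w$ right cues. For every set $P$ of at most $w$ cues and every cue $j$, count the pairs whose right cues form $P$ and on which $j$ is wrong. These $O(n^{w+1})$ counters have $O(\log n)$ bits each, and they determine all numbers $\mathrm{BLOCK}(j,X)$. Always appending a cue that minimizes this number gives ratio $n$ by Proposition 1.

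For the lower bound, let $g=2^h$ be the largest power of two with $8p(w+1)g\log n\le n$. If there is no such $g\ge2$, the bound is trivial for small enough $c_w$. Put $\ell=(w+1)h$, $N=2^\ell=g^{w+1}$, and $q=p+1$. Regard $x\in[N]$ as an $\ell$-bit string divided into words $x^1,\dots,x^{w+1}$ of length $h$. Extend the values of $f_q$ to $\ell$ bits by appending zeros.

For $t=1,\dots,p$ we introduce, in ascending order:

- bit cues $\beta_t(i,e)$, for $i\in[\ell]$ and $e\in\{0,1\}$;
- prefix cues $\gamma_t(d,v)$, for $d\in[w+1]$ and binary strings $v$ of length $1,\dots,h$, with shorter strings first;
- row cues $\rho_t(v,i,e)$, for $v\in\{0,1\}^h$, $i\in[\ell]$, and $e\in\{0,1\}$.

At the top we add bit cues $\beta_{p+1}(i,e)$. There are at most $8p\ell g\le n$ cues in all. The rules, for all admissible indices, are
$$
\begin{aligned}
U&\to\{\beta_1(i,f_1(x_0)_i)\},\\
\{\beta_t((d-1)h+1,e)\}&\to\{\gamma_t(d,e)\},\\
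\{\gamma_t(d,v),\ \beta_t((d-1)h+|v|+1,e)\}&\to\{\gamma_t(d,ve)\},\\
\{\gamma_t(1,x^1),\dots,\gamma_t(w,x^w)\}&\to\{\rho_t(x^{w+1},i,f_{t+1}(x)_i)\},\\
\{\rho_t(v,i,e),\ \gamma_t(w+1,v)\}&\to\{\beta_{t+1}(i,e)\},\\
\{\beta_{p+1}(1,e)\}&\to\{u_e\}.
\end{aligned}
$$
Each side of a rule has at most $w$ cues, as required.

Suppose that the marked cues $\beta_t$ spell $x_t$, as they do for $t=1$. Then $\gamma_t(d,v)$ is marked exactly when $v$ is a prefix of $x_t^d$. Consequently, $\rho_t(v,i,e)$ is marked exactly when $e$ is bit $i$ of $f_{t+1}(x_t^1,\dots,x_t^w,v)$. The fifth line selects $v=x_t^{w+1}$, so the marked cues $\beta_{t+1}$ spell $x_{t+1}$. The system therefore has value $x_q$.

Every rule depends on at most one function. Give the rules that depend on none to the owner of $f_1$, and simulate the algorithm as in Theorem 4. Since $g>n/(16p(w+1)\log n)$, inequality (1) yields the bound. The restriction on the list holds by Lemma 2. □

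Thus two zeros per profile already force $n^{1/3-o(1)}$ passes on any consistent algorithm whose memory, like that of TTB, is nearly linear in $n$.

# 5 A Greedy Algorithm With Fewer Passes

To place $\alpha$ cues in one pass, one could compute $\mathrm{BLOCK}(j,X)$ for all extensions $X$ of the current set by fewer than $\alpha$ cues. This takes about $n^\alpha$ counters, so polynomial memory gains only a constant factor.

We use a sample to restrict the extensions. For each cue we store some of its blocking pairs, and we regard the cue as a candidate only when few of these still block it. If the extensions create few candidates, there are few extensions to examine. If they create many, then many cues have lost most of their blocking pairs, and this cannot happen often.

Fix an integer $k\ge1$ and an integer threshold $\tau\ge0$, and put
$$\lambda=\Big\lfloor\frac{\log m}{k}\Big\rfloor+2,\qquad \alpha=\Big\lceil\frac{k}{\log(3\lambda+3)}\Big\rceil.$$
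The algorithm works in phases of two passes. Let $X_0$ be the set of cues placed before the current phase.

The first pass computes $\mathrm{BLOCK}(j,X_0)$ for each $j\notin X_0$. If this number is positive, it also draws $10n4^k$ independent uniform samples from the blocking pairs, by reservoir sampling. For $X\supseteq X_0$ and $j\notin X$, let $\mathrm{EST}(j,X)$ be $\mathrm{BLOCK}(j,X_0)$ times the fraction of the samples that block $j$ at $X$. If there are no samples, let it be 0. Call $j$ a *candidate at $X$* if
$$\mathrm{EST}(j,X)\le\tau+2^{-k-1}\,\mathrm{BLOCK}(j,X_0).$$
Let $\partial X$ be the set of candidates at $X$. A candidate remains a candidate at every larger set that does not contain it.

The *candidate tree* has nodes $(X,D)$, where $D$ is a set of deferred cues. Its root is $(X_0,\emptyset)$. A node is a leaf if $|X\setminus X_0|=\alpha$, if $|D|=\lambda\alpha$, or if $\partial X\subseteq D$. Otherwise its children are $(X\cup\{j\},D)$ and $(X,D\cup\{j\})$, where $j$ is the smallest cue of $\partial X\setminus D$. Let $\mathcal F$ be the family of sets $X$ that occur in the tree.

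**Lemma 8.** *The candidate tree has $O(\lambda2^k)$ nodes. Suppose that $X$ arises from $X_0$ by adding cues one at a time, each a candidate when it is added. If $|X\setminus X_0|<\alpha$ and $|\partial X|<\lambda\alpha$, then $X\in\mathcal F$.*

*Proof.* The path to a leaf can be extended to a sequence of exactly $\alpha$ additions and $\lambda\alpha$ deferrals, and different leaves give different sequences. The number of leaves is therefore at most
$$\binom{(\lambda+1)\alpha}{\alpha}\le(3\lambda+3)^\alpha\le(3\lambda+3)2^k.$$
There are fewer inner nodes than leaves.

Given $X$, descend from the root, adding the proposed cue if it belongs to $X$ and deferring it otherwise. Every node $(X',D)$ on this path satisfies $X'\subseteq X$ and $D\subseteq\partial X$, so neither size limit is reached. If $X'\ne X$, consider the first cue in the construction of $X$ that is missing from $X'$. It is a candidate at $X'$ and is not in $D$, so the node is not a leaf. Hence the path ends with $X'=X$. □

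**Algorithm 1** GREEDY LOOKAHEAD

**Input:** a list $L$ and integers $k\ge1$, $\tau\ge0$
**Output:** a cue permutation, or failure

Start with the empty sequence of cues. Perform the following phase at most $\lfloor2n/\alpha\rfloor+1$ times, and report failure if no permutation has been returned by then.

1. Let $X_0$ be the set of cues in the sequence. In one pass, count and sample the blocking pairs at $X_0$. Construct $\mathcal F$.
2. In one pass, compute $\mathrm{BLOCK}(j,X)$ for all $X\in\mathcal F$ and $j\notin X$.
3. Put $X:=X_0$. While $X\in\mathcal F$ and some $j\notin X$ has $\mathrm{BLOCK}(j,X)\le\tau$, append such a cue to the sequence and add it to $X$.
4. Append every remaining cue $j$ with $\mathrm{BLOCK}(j,X_0)\le2\tau$. If the sequence contains all cues, return it.

**Theorem 9.** *For every integer $k\ge1$ there is a randomized algorithm for lists of at most $m$ pairs that has performance ratio $4n$, uses $O(4^kn^4)$ bits of memory, runs in time polynomial in $2^k$, $n$, and $m$, and makes at most*
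$$2+\frac{4n}{k}\log\Big(9+\frac{3\log m}{k}\Big)$$
*passes.*

*Proof.* Run Algorithm 1 simultaneously for $\tau=0,1,2,4,\dots,2^{\lceil\log m\rceil}$, and return the permutation of the successful run with the smallest $\tau$. If all runs fail, return any permutation.

There are $O(n)$ runs. Each stores $O(4^kn^3)$ bits of samples and, by Lemma 8, $O(2^kn^3)$ bits for the tree and its counters. The number of passes is at most $4n/\alpha+2$. This gives the stated resource bounds.

Every cue is blocked by at most $2\tau$ pairs at the moment it is appended. By Proposition 1, a successful run makes at most $2n\tau$ errors. The smallest threshold with $\tau\ge\mathrm{opt}(L)$ satisfies $\tau\le2\,\mathrm{opt}(L)$. It therefore remains to prove the following.

**Claim 2.** *A run with $\tau\ge\mathrm{opt}(L)$ succeeds with probability at least $9/10$.*

Fix a phase, a cue $j$, and a set $X\supseteq X_0$ not containing $j$. By Hoeffding's inequality,
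$$|\mathrm{EST}(j,X)-\mathrm{BLOCK}(j,X)|\le2^{-k-1}\,\mathrm{BLOCK}(j,X_0)\tag{3}$$
fails with probability at most $2\exp(-5n)$. Since $(2n+1)\,n\,2^n\cdot2\exp(-5n)<1/10$, we may assume that (3) holds for all phases, cues, and sets.

Consider a phase in which step 3 ends with a set $X^*\ne[n]$. By Proposition 1, some cue is blocked by at most $\tau$ pairs at $X^*$. The loop must therefore have stopped because $X^*\notin\mathcal F$. By (3), every cue appended in the loop was a candidate. Lemma 8 now gives
$$|X^*\setminus X_0|\ge\alpha\qquad\text{or}\qquad|\partial X^*|\ge\lambda\alpha.$$
The first alternative occurs in at most $n/\alpha$ phases.

For the second, let $j\in\partial X^*$. By (3), $\mathrm{BLOCK}(j,X^*)\le\tau+2^{-k}\,\mathrm{BLOCK}(j,X_0)$. Since $k\ge1$, this implies
$$\mathrm{BLOCK}(j,X^*)-2\tau\le2^{-k}\big(\mathrm{BLOCK}(j,X_0)-2\tau\big).$$
The excess of the blocking number over $2\tau$ is an integer, starts at no more than $m$, and never increases. As $k(\lambda-1)>\log m$, it is at most 0 once $j$ has belonged to $\partial X^*$ in $\lambda-1$ phases. Then $j$ is placed by the end of the next phase.

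Thus each cue belongs to $\partial X^*$ in at most $\lambda$ phases, and the second alternative occurs at most $\lambda n/(\lambda\alpha)=n/\alpha$ times. Altogether, at most $2n/\alpha$ phases have $X^*\ne[n]$, and the run succeeds. □

We can now determine the number of passes when memory is a fixed power of the input length.

**Corollary 10.** *For every $0<\delta<1$ there is a constant $c$ such that the following holds for all sufficiently large $n$ and all $n^c\le m\le2^n$. The least number of passes of a consistent algorithm with memory $m^\delta$, on inputs of at most $m$ pairs or rows, is*
$$\Theta(n/\log m),$$
*with constants depending only on $\delta$. This holds for lists in arbitrary order, for lists in random order, and for sorted tables. For lists, the upper bound is attained in polynomial time with performance ratio $4n$.*

*Proof.* Apply Theorem 9 with $k=\lfloor(\delta/4)\log m\rfloor$. The number of passes is $O(n/\log m)$, and the memory is $O(m^{\delta/2}n^4)$, which is at most $m^\delta$ for large $c$. For a sorted table, apply the algorithm to the pairs of consecutive rows. By transitivity, a permutation that is perfect on these pairs sorts the table.

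For the lower bound, take $g=\lfloor\log(m/n)\rfloor$. For large $c$ we have $g\ge\log n$ and $\sigma(n,g)>m^\delta$. If $34g(2p+1)+2\le n$, then the hypotheses of Theorems 4, 5, and 6 all hold, and $p$ passes do not suffice. Hence $p=\Omega(n/\log m)$ in each of the three settings. □

# 6 Open Questions

Our bounds match when the input length is polynomial in the memory. For longer inputs they differ by a factor of order $\log(2+\log m/\log s)$, provided that $s$ exceeds a fixed polynomial in $n$.

- Do $O(n/\log n)$ passes suffice with polynomial memory on lists of exponential length?

Theorem 7 determines the memory exponent for sparse profiles only when the number of passes is $n^{o(1)}$.

- With two zeros per profile and nearly linear memory, are $n^{1-o(1)}$ passes necessary?

The proof of Theorem 6 uses the fact that every pass sees the same arrangement.

- Does the bound remain valid if the list is shuffled anew before each pass?

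# 7 Conclusions

The greedy algorithm obtains its guarantee by returning to the data after every choice of a cue. We have shown that most of these returns are unavoidable. With polynomial memory, no heuristic that makes $o(n/\log n)$ passes has a finite performance ratio, even when it is given a complete ranking or a randomly ordered list.

A logarithmic saving is possible at the cost of a constant factor in the guaranteed ratio. For inputs of polynomial length and memory a fixed power below that length, no larger saving is possible. A learner that must reproduce its data exactly therefore has to remember much of it or to review it nearly once per cue.

# References

Assadi, S., Chen, Y., and Khanna, S. (2019). Polynomial pass lower bounds for graph streaming algorithms. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, pages 265–276.

Assadi, S., Ghosh, P., Loff, B., Mittal, P., and Mukhopadhyay, S. (2024). Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. In *Proceedings of the 39th Computational Complexity Conference*.

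Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. In *Proceedings of the 38th ACM Symposium on Principles of Database Systems*. arXiv:1903.05617.

Chakrabarti, A., Cormode, G., and McGregor, A. (2008). Robust lower bounds for communication and stream computation. In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Chakrabarti, A., Ghosh, P., McGregor, A., and Vorotnikova, S. (2020). Vertex ordering problems in directed graph streams. In *Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2105.08215.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499.

Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. In *Advances in Neural Information Processing Systems 32*. arXiv:1809.09165.

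Fomin, F. V. and Villanger, Y. (2012). Treewidth computation and extremal combinatorics. *Combinatorica*, 32:289–308.

Gigerenzer, G. and Goldstein, D. G. (1996). Reasoning the fast and frugal way: Models of bounded rationality. *Psychological Review*, 103:650–669.

Goldschlager, L. M. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29.

Guha, S. and McGregor, A. (2007). Lower bounds for quantile estimation in random-order and multi-pass streaming. In *Proceedings of the 34th International Colloquium on Automata, Languages and Programming*, pages 704–715.

Mao, X., Yang, G., and Zhang, J. (2024). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22:211–219.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63:2135–2157.

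Schmitt, M. and Martignon, L. (2006). On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research*, 7:55–83.

Todd, P. M. and Dieckmann, A. (2005). Heuristics for ordering cue search in decision making. In *Advances in Neural Information Processing Systems 17*, pages 1393–1400.
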